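# Borda Count in Virtual Democracy: A Short Proof of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In virtual democracy, a voting rule is applied to predictions of the voters' rankings. Kahng et al. (2019) showed that Borda count tolerates the resulting errors: under Mallows noise, two alternatives with well-separated scores keep their order, except with probability exponentially small in the number of voters. We give a short proof of this theorem, directly from the definition of the model. It consists of exchanging two alternatives, deleting one alternative, and applying Markov's inequality. The proof also removes a logarithmic factor from the required separation, and the linear dependence that remains is optimal.

## 1 Introduction

A group that faces the same kind of decision again and again may wish to hand the voting over to models trained on its members' past choices. This idea, developed by Noothigattu et al. (2018), is known as *virtual democracy*. Since the models make mistakes, it calls for a voting rule whose outcome is unlikely to be changed by them.

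The main theorem of Kahng et al. (2019, Theorem 4.1) says that Borda count is such a rule. Suppose that each predicted ranking is a Mallows perturbation of the voter's true ranking, and that it orders her first and $\kappa$-th choices correctly with probability $\beta>1/2$. Then a lead of order $\kappa\log\kappa$ in average Borda score survives with probability at least $1-\epsilon^n$, where $n$ is the number of voters.

The intuition is that an accurate predictor cannot move an alternative very far. The proof, however, takes several pages of calculation, which leads us to ask:

> *Can the robustness of Borda count be read off from the definition of the Mallows model?*

### 1.1 Our Approach and Results

We show that it can, by two operations on rankings. *Exchanging* two alternatives in the true ranking changes every probability by a bounded factor, and this converts the accuracy $\beta$ into a bound on the Mallows parameter (Lemma 3.1). *Deleting* an alternative removes at least as many disagreements as the number of positions it has moved, and this bounds an exponential moment of its displacement (Lemma 4.2). Markov's inequality does the rest. No result about the Mallows model is assumed.

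The outcome (Theorem 4.1) is stronger than the original theorem: a lead of order $\kappa$ suffices, with an explicit constant. We also observe that a lead of this order is necessary (Proposition 5.1).

### 1.2 Related Work

The model and the robustness theorem are due to Kahng et al. (2019), whose proof is the only one we know of. They derive a closed form for $\beta$ from the repeated insertion model (Doignon, Pekeč, and Regenwetter, 2004), and bound the Mallows parameter by analyzing a root of a polynomial. They then import a displacement bound of Braverman and Mossel (2009, Lemma 17), and adapt those authors' union bound over vectors of displacements. A further analytic estimate combines the two parts. Our proof keeps the division into a parameter bound and a displacement bound, but needs none of these steps.

The closest work on displacement is that of Bhatnagar and Peled (2015, Theorem 1.1). Using the insertion process, they sharpen the Braverman–Mossel bound: under Mallows noise with parameter $\phi$, an alternative moves by at least $t$ positions with probability at most $2\phi^t$. Our Lemma 4.2 can also be deduced from this, so what we contribute there is a direct proof.

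The devices we use are familiar. Deleting an element is the classical way to compute the generating function of inversions (see Stanley, 2012, Chapter 1). Comparing two distributions through the triangle inequality is the standard argument for the exponential mechanism (McSherry and Talwar, 2007), and the final step is the method of Chernoff (1952). Special cases of both operations appear in the appendices of Kahng et al., who exchange *adjacent* alternatives (their Lemma B.1) and relocate the *top* alternative (their Lemma 3.1) to obtain exact formulas. Our observation is that, for arbitrary alternatives, the same operations give inequalities that suffice for the whole theorem.

## 2 Preliminaries

Let $A$ be a set of $m\ge 2$ alternatives, and let $\mathcal L$ be the set of rankings of $A$. For $\sigma\in\mathcal L$, we write $\sigma(p)$ for the alternative in position $p$, where position 1 is the best, and $\sigma^{-1}(x)$ for the position of $x$. The notation $x\succ_\sigma y$ means that $\sigma$ places $x$ above $y$.

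### 2.1 Borda Count

A *profile* $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)\in\mathcal L^n$ lists the rankings of $n$ voters. Borda count sorts the alternatives by decreasing score, where the score of $x$ is

$$B(x,\boldsymbol\sigma)\triangleq\sum_{i=1}^n\bigl(m-\sigma_i^{-1}(x)\bigr).$$

### 2.2 The Mallows Model

The *Kendall tau distance* $d(\sigma,\tau)$ counts the pairs of alternatives that $\sigma$ and $\tau$ order differently. It satisfies the triangle inequality, because if two rankings disagree on a pair, any third ranking disagrees with one of them on that pair.

The Mallows (1957) distribution with center $\sigma^\star$ and parameter $\phi\in(0,1)$ is given by

$$\Pr[\sigma\mid\sigma^\star]\triangleq\frac{\phi^{d(\sigma,\sigma^\star)}}{Z_m},\qquad Z_m\triangleq\sum_{\sigma\in\mathcal L}\phi^{d(\sigma,\sigma^\star)}.$$

Renaming the alternatives preserves $d$, so $Z_m$ depends only on $m$ and $\phi$, and not on the center.

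## 3 From Accuracy to the Mallows Parameter

We work in the setting of Kahng et al. (2019). The true profile $\boldsymbol\sigma^\star=(\sigma_1^\star,\dots,\sigma_n^\star)$ is arbitrary. The predicted rankings $\sigma_1,\dots,\sigma_n$ are independent, and $\sigma_i$ has the Mallows distribution with center $\sigma_i^\star$ and parameter $\phi$. The quality of the predictions is specified by $\kappa\in\{2,\dots,m\}$ and $\beta>1/2$ such that, for $\sigma$ drawn with center $\sigma^\star$,

$$\Pr\bigl[\sigma^\star(1)\succ_\sigma\sigma^\star(\kappa)\bigr]=\beta. \tag{1}$$

By renaming again, this probability is the same for every center. It is less than 1, since every ranking has positive probability.

Our first lemma bounds $\phi$ without evaluating the left-hand side of Equation (1).

**Lemma 3.1.** *If Equation (1) holds, then $\phi^{2\kappa-3}\le(1-\beta)/\beta$.*

*Proof.* Let $\tau$ be obtained from $\sigma^\star$ by exchanging $a=\sigma^\star(1)$ and $b=\sigma^\star(\kappa)$. This reverses the pair $\{a,b\}$, as well as two pairs for each of the $\kappa-2$ alternatives between them, so $d(\tau,\sigma^\star)=2\kappa-3$. By the triangle inequality, every $\sigma\in\mathcal L$ satisfies

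$$\Pr[\sigma\mid\sigma^\star]\ \ge\ \phi^{2\kappa-3}\,\Pr[\sigma\mid\tau].$$

Sum over all $\sigma$ with $b\succ_\sigma a$. By Equation (1), the left-hand side sums to $1-\beta$. As $b=\tau(1)$ and $a=\tau(\kappa)$, Equation (1) for the center $\tau$ shows that the right-hand side sums to $\phi^{2\kappa-3}\beta$. $\square$

## 4 Borda Count Is Robust

We can now state the main result.

**Theorem 4.1.** *Let $\beta\in(1/2,1)$ and $\epsilon\in(0,1)$, and set*

$$T\triangleq\frac{4\ln(8/\epsilon)}{\ln\bigl(\beta/(1-\beta)\bigr)}.$$

*Let $n\ge1$ and $2\le\kappa\le m$, and suppose that Equation (1) holds. Then for every $s\ge T\kappa$, every $\boldsymbol\sigma^\star\in\mathcal L^n$, and all $x,x'\in A$ with $\frac1nB(x,\boldsymbol\sigma^\star)\ge\frac1nB(x',\boldsymbol\sigma^\star)+2s$, the predicted profile $\boldsymbol\sigma$ satisfies*

$$\Pr\left[\frac1nB(x,\boldsymbol\sigma)>\frac1nB(x',\boldsymbol\sigma)\right]\ge1-\epsilon^n.$$

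Kahng et al. reach the same conclusion for $n\ge2$ and $s\ge T'\kappa\log\kappa$, for some $T'=T'(\beta,\epsilon)$. Since $\kappa\ge2$, their theorem follows by taking $T'=T/\log2$. They also allow $\epsilon\ge1$, where the conclusion is trivial.

The proof needs one more lemma, which concerns a single voter. The idea is that no alternative is more likely to make a given move than the top alternative is to drop by the same distance.

**Lemma 4.2.** *Let $\sigma$ have the Mallows distribution with center $\sigma^\star$ and parameter $\phi$. For every $y\in A$, the displacement $\Delta\triangleq|\sigma^{-1}(y)-(\sigma^\star)^{-1}(y)|$ satisfies $\mathbb E[\phi^{-\Delta/2}]\le4$.*

*Proof.* Let $j$ be the position of $y$ in $\sigma^\star$, and suppose that $\sigma$ places $y$ in position $p$. The two rankings have $j-1$ and $p-1$ alternatives above $y$, respectively. They therefore disagree on at least $|p-j|$ pairs involving $y$, and on exactly that many if $j=1$. Writing $\sigma_{-y}$ for $\sigma$ with $y$ deleted, we have

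$$d(\sigma,\sigma^\star)\ \ge\ |p-j|+d(\sigma_{-y},\sigma^\star_{-y}).$$

As $\sigma$ runs over the rankings with $y$ in position $p$, the ranking $\sigma_{-y}$ runs once over all rankings of $A\setminus\{y\}$. Hence, with $c\triangleq Z_{m-1}/Z_m$,

$$\Pr[\sigma^{-1}(y)=p]\ \le\ c\,\phi^{|p-j|},\qquad\text{with equality if } j=1. \tag{2}$$

Applying the equality case to the top alternative and summing over $p$ shows that $c\sum_{t=0}^{m-1}\phi^t=1$. For an arbitrary $y$, inequality (2) now gives

$$\mathbb E[\phi^{-\Delta/2}]\ \le\ c\sum_{p=1}^m\phi^{|p-j|/2}\ \le\ c\sum_{p=1}^m\phi^{\lfloor|p-j|/2\rfloor}\ \le\ 4c\sum_{t=0}^{m-1}\phi^t\ =\ 4,$$

where the third inequality holds because each $t$ equals $\lfloor|p-j|/2\rfloor$ for at most four values of $p$. $\square$

*Proof of Theorem 4.1.* By Lemma 3.1 we have $\phi^{2\kappa}\le(1-\beta)/\beta$. Since $s\ge T\kappa$,

$$\phi^{s/2}\le\left(\frac{1-\beta}{\beta}\right)^{T/4}=\frac\epsilon8.$$

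Fix $y\in A$, and let $\Delta_i$ be its displacement between $\sigma_i^\star$ and $\sigma_i$. Its Borda score changes by at most $\sum_i\Delta_i$. By Markov's inequality, independence, and Lemma 4.2,

$$\Pr\left[\sum_{i=1}^n\Delta_i\ge ns\right]\le\phi^{ns/2}\prod_{i=1}^n\mathbb E\bigl[\phi^{-\Delta_i/2}\bigr]\le\bigl(4\phi^{s/2}\bigr)^n\le\left(\frac\epsilon2\right)^n.$$

The true score of $x$ exceeds that of $x'$ by at least $2ns$. So if $B(x,\boldsymbol\sigma)\le B(x',\boldsymbol\sigma)$, one of the two scores has changed by at least $ns$. This has probability at most $2(\epsilon/2)^n\le\epsilon^n$. $\square$

## 5 Necessity of a Linear Margin

Having removed the factor $\log\kappa$, one may wonder whether an even smaller margin would do. For small $\epsilon$, only the constant can be improved.

**Proposition 5.1.** *Let $\beta\in(1/2,1)$ and $0<\epsilon<1-\beta$. For all $n\ge1$ and $2\le\kappa\le m$, there is an instance satisfying Equation (1) on which the conclusion of Theorem 4.1 fails with $s=(\kappa-1)/2$.*

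*Proof.* The probability in Equation (1) is continuous in $\phi$, and tends to $1$ as $\phi\to0$ and to $1/2$ as $\phi\to1$. Choose $\phi$ so that it equals $\beta$. Give all voters the same true ranking $\sigma^\star$, and let $x=\sigma^\star(1)$ and $x'=\sigma^\star(\kappa)$. Their true average scores differ by $\kappa-1=2s$. With probability $(1-\beta)^n>\epsilon^n$, every predicted ranking places $x'$ above $x$, and then so does Borda count. $\square$

## 6 Discussion

The proof uses just one property of Borda count: moving an alternative by one position changes its score by at most one point. Consider any positional scoring rule that awards $\alpha_p$ points for position $p$, where $|\alpha_p-\alpha_{p+1}|\le\Lambda$ for all $p$ and some $\Lambda>0$. Under this rule the score of an alternative changes by at most $\Lambda\sum_i\Delta_i$, so Theorem 4.1 holds with the margin $2s$ replaced by $2\Lambda s$. This gives a form of the extension to other scoring rules that Kahng et al. anticipated.
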